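# A Sharp Threshold for the Oracle Property in Information-Incorporated Clustering, Without a Model for the Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering of disease prevalence trends can draw on disease connections mined from the literature, although some of these connections are irrelevant or wrong. Ma et al. (2024) showed that, in this setting, the oracle estimator is a local minimizer of a penalized fusion objective. That result neither locates the minimizer nor says when the information helps. We construct a polynomial-time estimator and prove that it equals the oracle estimator, with probability tending to one, under an explicit condition. Whenever $a$ diseases of one cluster and $b$ diseases of another have nearly the same connection profile, the standardized distance between the two trends should exceed $\sqrt{2\log a}+\sqrt{2\log b}$ by a fixed factor. For Gaussian errors this threshold is sharp, in the minimax sense over cluster assignments with nearly the same profiles. We also give corresponding upper and lower bounds on the number of misclustered diseases. The information may be any matrix with entries in $[0,1]$ that is independent of the errors. We assume sub-Gaussian errors of known scale, negligible spline bias, a squared separation much larger than the reciprocal of the smallest cluster proportion, and clusters much larger than the spline dimension and the logarithm of the number of diseases.

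*Key words and phrases.* Clustering, empirical Bayes, exact recovery, information incorporation, oracle property.

## 1. Introduction

Diseases whose prevalence moves in the same way over time may share risk factors or respond to the same interventions. Finding such groups is difficult because each curve is short and noisy. Published articles offer a second source of evidence, but one of uncertain quality. Two diseases may be mentioned together for reasons unrelated to prevalence, and the amount written varies greatly from one disease to another. It is hard to defend any particular probability model for such counts.

The closest study is Ma et al. (2024), which builds on the concave fusion approach of Ma and Huang (2017). It smooths the curves along a matrix $W$ of literature weights, mixes the smoothed and observed curves, and applies penalized fusion. Its main result, Theorem 3.2, states that some strict local minimizer equals the oracle estimator with probability tending to one. Three questions remain. The theorem does not say how to find that minimizer. The information enters only through an assumed error rate of the smoothing step, so one cannot tell which matrices are useful. There is also no lower bound.

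Sharp results exist for neighboring problems. Consider $n$ subjects, and let $\Delta$ be the smallest standardized distance between cluster centers.

- Without outside information, and in moderate dimension, the optimal error proportion is $\exp\{-(1+o(1))\Delta^2/8\}$ and the exact recovery threshold is $\Delta=\sqrt{8\log n}$ (Lu and Zhou (2016), X. Chen and Yang (2021), Ndaoud (2022), J. Chen and Yang (2026)).
- When the information is a stochastic block model with the correct labels, the threshold is known (Abbe, Fan and Wang (2022), Braun, Tyagi and Biernacki (2022), Dreveton, Fernandes and Figueiredo (2023), Asadi et al. (2026)).
- Randomly mismatched labels are studied by Chen, Liu and Ma (2022) for multilayer networks. Gu, Lyu and Wang (2024) adapt to an unknown mismatch rate and prove optimality when both sources are two-component Gaussian mixtures. Liu and Moitra (2022) treat corrupted block models without covariates.

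Each of the results that uses a network or a second data source starts from a generative model for it.

The aim of this study is a sharp theory in which $W$ is simply a given matrix, as it is in Ma et al. (2024). The results hold under Conditions (C1)–(C4) below. First, the oracle property is proved for a computable estimator, under a condition stated directly in terms of $W$. Second, for Gaussian errors and every $W$, this condition is shown to be sharp in a local minimax sense. Third, the number of errors is bounded from both sides when exact recovery fails. Finally, one procedure, which is told nothing about the quality of $W$, attains the known thresholds for no information and for block model information, and tolerates arbitrarily placed wrong rows.

Several ingredients are borrowed. Connection profiles come from Abbe and Sandon (2015). Learning class frequencies from unlabeled observations goes back to Robbins (1951), and Efron (2008) studies doing so separately within groups. The expression $\sqrt{2\log a}+\sqrt{2\log b}$ is the known threshold for selecting shifted normal means (Butucea et al. (2018)). Our initialization uses a spectral projection argument of the kind in Kumar and Kannan (2010). What is new, to our knowledge, is the reduction of clustering with an arbitrary information matrix to such unbalanced problems, with both upper and lower bounds.

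## 2. Data

### 2.1. Prevalence curves

There are $n$ diseases, observed at $t_1,\ldots,t_T\in[0,1]$. Disease $i$ has an unknown label $z_i\in\{1,\ldots,K\}$, where $K\ge2$ is also unknown. After normalization,

$$Y_i=\boldsymbol f_{z_i}+\varepsilon_i,\qquad \boldsymbol f_k=(f_k(t_1),\ldots,f_k(t_T))^\top .$$

Write $\mathcal G_k=\{i:z_i=k\}$, $\mathcal G=\{\mathcal G_1,\ldots,\mathcal G_K\}$ and $\mathcal G_{\min}=\min_k|\mathcal G_k|$. With $\sigma$ the error scale, let

$$\Delta_{kl}=\|\boldsymbol f_k-\boldsymbol f_l\|/\sigma,\qquad \Delta=\min_{k\ne l}\Delta_{kl}.$$

The separation used by Ma et al. (2024) is $b_n=\sigma\Delta/\sqrt T$. All these quantities may depend on $n$.

For estimated labels $\hat z$, let $\mathrm{err}(\hat z,z)$ be the number of wrong labels, minimized over injective relabelings of $\hat z$ by positive integers. It is zero exactly when the two partitions agree.

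### 2.2. Existing information

The information is a matrix $W=(w_{ij})$ with entries in $[0,1]$, for example, rescaled and truncated logarithms of publication counts. Symmetry is not required. With $w_{i+}=\sum_jw_{ij}$, define the *profile* of disease $i$ as

$$\pi_i=\pi_i(z)=\frac1{w_{i+}+\log n}\Big(\sum_{j\in\mathcal G_1}w_{ij},\ \ldots,\ \sum_{j\in\mathcal G_K}w_{ij}\Big).$$

It records how strongly the literature links disease $i$ to each true cluster. For $\pi\in\mathbb R^K$ and $\eta>0$, let

$$N_k(\pi,\eta)=\#\{i\in\mathcal G_k:\|\pi_i-\pi\|_1\le\eta\}.$$

The information is useful when no small ball contains many profiles from each of two clusters. A disease need not be linked mainly to its own cluster.

## 3. Methods

### 3.1. Penalized fusion and the oracle estimator

Let $X$ be the $T\times p$ design matrix of B-splines of order $r$ with $m$ interior knots, so that $p=m+r$. Ma et al. (2024) form $\tilde Y_i=(1-\tau)Y_i+\tau\hat Y_i^p$, where $\tau\in[0,1]$ and $\hat Y_i^p$ is a fit smoothed along $W$. Their objective is the loss

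$$Q(\beta)=\frac1{2T}\sum_{i=1}^n\|\tilde Y_i-X\beta_i\|^2$$

plus a concave penalty, with tuning parameter $\lambda$, on all differences $\|\beta_i-\beta_j\|$. The oracle estimator $\hat\beta^{or}$ minimizes $Q$ over coefficients that are constant on the true clusters.

Being a local minimizer does not make $\hat\beta^{or}$ attainable, as Stokell, Shah and Tibshirani (2021) observed for related penalties. For example, take two equal clusters, twice continuously differentiable trends, standard normal errors and

$$\tau=0,\quad T\asymp n^{1/2},\quad m\asymp n^{1/4},\quad \lambda=n^{-1/5},\quad b_n=n^{-3/10}.$$

The rate conditions of their Theorem 3.2 hold, even with $W=0$, although $\Delta\asymp n^{-1/20}\to0$. A theorem about an actual estimator therefore needs a different separation condition.

### 3.2. A stratified approach to incorporate existing information

We group diseases with similar profiles, learn from the curves how common each cluster is in each group, and use these frequencies as prior weights.

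Let the columns of $U$ be an orthonormal basis of the column space of $X$, and put $Z_i=U^\top Y_i/\sigma$. Choose integers $\kappa\ge2$ and $V\ge3$, and set $\rho=\sqrt{\kappa V}$. Allocate the diseases independently and uniformly to folds $F_1,\ldots,F_V$, with $F_{V+1}=F_1$. Steps 1–3 are run for each $v$ and label the diseases in $F_v$.

**Step 1 (centers).** Project the $Z_j$, $j\in F_{v+1}$, onto the leading $\min(\kappa,p)$ eigenvectors of $\sum_{j\in F_{v+1}}Z_jZ_j^\top$. Call a projected point *dense* if at least $n/(4\kappa V)$ projected points lie within distance $\rho$ of it. Take a maximal set $\hat\mu_1,\ldots,\hat\mu_{\hat K}$ of dense points whose mutual distances exceed $4\rho$. Put

$$\hat\Delta_{kl}=\|\hat\mu_l-\hat\mu_k\|,\qquad e_{kl}=\frac{\hat\mu_l-\hat\mu_k}{\hat\Delta_{kl}},\qquad \theta_{kl}=\exp\big(-\hat\Delta_{kl}^2/2+2\rho^{1/2}\hat\Delta_{kl}^{3/2}\big).$$

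**Step 2 (strata).** For $j\notin F_v\cup F_{v+1}$, let $\tilde z_j$ index the center nearest to $Z_j$. For $i\in F_v$, compute

$$\hat\pi_{ik}=\frac1{w_{i+}+\log n}\sum_{j\notin F_v\cup F_{v+1}}w_{ij}1\{\tilde z_j=k\}.$$

A *stratum* consists of the diseases in $F_v$ that share the vector $(\lfloor V\hat K\hat\pi_{ik}\rfloor)_{k\le\hat K}$.

**Step 3 (labels).** In each stratum, let $c_k$ be the number of diseases whose $Z_i$ lies in the core

$$\mathcal C_k=\{y:\langle y-\hat\mu_k,e_{kl}\rangle\le3\rho\text{ for all }l\ne k\}.$$

Scan the labels in decreasing order of $c_k$. Keep $k$ if $c_k>0$ and $c_k>\theta_{kl}c_l$ for every $l$ kept earlier, and otherwise discard it. Give each disease in the stratum the kept label that maximizes

$$\log c_k-\|Z_i-\hat\mu_k\|^2/2.$$

**Step 4 (estimation).** Identify each center with the nearest center computed from $F_1$. This gives labels $\hat z$ and a partition $\hat{\mathcal G}$ of all diseases. Let $\hat\beta$ minimize $Q$ over coefficients that are constant on $\hat{\mathcal G}$.

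Ties and degenerate cases are resolved arbitrarily. The discarding rule removes a label when its count could be explained by the tail of a more common cluster. Without it, a cluster that is absent from a stratum could still attract diseases there.

### 3.3. Statistical properties

The following conditions are used.

**(C1)** For fixed $q\le r$, the $f_k$ have continuous $q$th derivatives bounded by a constant. The ratio of the largest to the smallest knot spacing is bounded, $X$ has rank $p$, and $m^{-q}=o(b_n)$.

**(C2)** The $\varepsilon_i$ are independent, and $E\exp\langle u,\varepsilon_i\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^T$, where $\sigma$ is known.

**(C3)** $W$ is a nonrandom matrix with entries in $[0,1]$.

**(C4)** $n/\mathcal G_{\min}\le\kappa$, $\ V\to\infty$, $\ \kappa V=o(\Delta^2)$ and $\kappa V(p+\log n)=o(n)$.

Under (C1), each $f_k$ is within $O(m^{-q})$ of a spline in the supremum norm, uniformly in $k$ (Schumaker (2007), Corollary 6.21). Condition (C2) allows dependence over time, but requires lighter tails than Ma et al. (2024). A random $W$ that is independent of the errors is covered by conditioning. Tuning parameters satisfying (C4) exist whenever

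$$n/\mathcal G_{\min}=o(\Delta^2)\quad\text{and}\quad p+\log n=o(\mathcal G_{\min}).$$

For a bounded number of comparable clusters, this means $\Delta\to\infty$ and $p=o(n)$.

For $a,b\ge0$ and $d>0$, define

$$\Omega(a,b,d)=\inf_{0<\alpha<1}a^{1-\alpha}b^{\alpha}e^{-\alpha(1-\alpha)d^2/2}.$$

This measures the overlap of two normal samples of sizes $a$ and $b$ whose means are $d$ apart. Let

$$R(\eta,\gamma)=\max_{\pi\in\mathbb R^K}\max_{k\ne l}\ e^{\gamma\Delta_{kl}^2}\,\Omega\big(N_k(\pi,\eta),N_l(\pi,\eta),\Delta_{kl}\big).$$

**THEOREM 3.1.** *Under (C1)–(C4), for every fixed $\eta>0$ and $\gamma>0$,*

$$P\{\mathrm{err}(\hat z,z)\le R(\eta,\gamma)\}\to1,$$

*uniformly over $W$.*

The procedure uses neither $\eta$ nor $\gamma$. To describe exact recovery, put

$$\Lambda_n(\eta)=\max\frac{\sqrt{2\log N_k(\pi,\eta)}+\sqrt{2\log N_l(\pi,\eta)}}{\Delta_{kl}},\qquad \Lambda=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Lambda_n(\eta).$$

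The maximum is over all $\pi$ and $k\ne l$ for which both counts are positive, and it is zero if there are none. The limit exists in $[0,\infty]$ by monotonicity.

**THEOREM 3.2.** *Under (C1)–(C4), if $\Lambda<1$, then*

$$P\big(\hat{\mathcal G}=\mathcal G\ \text{ and }\ \hat\beta=\hat\beta^{or}\text{ for every }\tau\in[0,1]\big)\to1.$$

*Moreover, with $\tau=0$,*

$$\max_i\frac1{\sqrt T}\|X\hat\beta_i-\boldsymbol f_{z_i}\|=O_p\left(m^{-q}+\sigma\sqrt{\frac{p+\log K}{\mathcal G_{\min}T}}\right).$$

When the conditions of Ma et al. (2024) also hold, $\hat\beta$ is, with probability tending to one, the local minimizer whose existence they prove. Nothing is assumed here about the accuracy of $\hat Y^p$. Because the information has already been used to find the partition, one may take $\tau=0$ and avoid any bias from it. Their rate at $\tau=0$ is $m^{1/2-q}+\sqrt{mK/(\mathcal G_{\min}T)}$, under their weaker tail condition.

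For the lower bound, keep $W$ and the trends fixed. Let $\mathcal Z_\eta$ be the set of label vectors $z'$ for which some permutation $\varsigma$ of the diseases satisfies

$$z'_{\varsigma(i)}=z_i,\qquad \|\pi_{\varsigma(i)}(z')-\pi_i(z)\|_1\le3\eta\quad\text{for all }i.$$

These assignments have the same cluster sizes as $z$ and nearly the same list of profiles in each cluster. In this sense, $W$ has the same quality for all of them.

**THEOREM 3.3.** *Suppose that (C3) and (C4) hold and that the $\varepsilon_i$ are independent $N(0,\sigma^2I_T)$. Fix $\eta\in(0,1]$. Let $\bar z$ range over all estimators, including those that know $K$, $\sigma$ and the trends.*

*(a) If $\Lambda>1$, then*

$$\liminf_{n\to\infty}\ \sup_{\bar z}\min_{z'\in\mathcal Z_\eta}P_{z'}\{\mathrm{err}(\bar z,z')=0\}=0.$$

*(b) If $\gamma>0$ is fixed and $R(\eta,-\gamma)\ge1$ for all large $n$, then*

$$\inf_{\bar z}\max_{z'\in\mathcal Z_\eta}P_{z'}\{\mathrm{err}(\bar z,z')\ge R(\eta,-\gamma)\}\to1.$$

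For $z'\in\mathcal Z_\eta$, each count at radius $\eta$ is at most the corresponding count for $z$ at radius $4\eta$. Hence, if $\Lambda<1$, the oracle property holds uniformly over $\mathcal Z_\eta$ for small $\eta$. If $\Lambda>1$, no estimator recovers the partition uniformly over $\mathcal Z_\eta$, however small $\eta$ is. The threshold is therefore $\Lambda=1$. Likewise, under (C1) and the hypotheses of (b), the minimax number of errors over $\mathcal Z_\eta$ lies between $R(\eta,-\gamma)$ and $R(4\eta,\gamma)$.

Proofs are given in the Supplementary Material below.

### 3.4. Computation

The procedure consists of $V$ eigendecompositions, distance calculations, counting and least squares. Its cost is polynomial in $n$ and $T$.

For independent $N(0,\sigma^2I_T)$ errors with $T\ge2p$ and $m^{-q}=o(\sigma)$, the scale can be estimated by

$$\hat\sigma^2=\frac{1+1/\log n}{n(T-p)}\sum_i\|(I-UU^\top)Y_i\|^2.$$

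This estimator is independent of all $U^\top Y_i$. By Chebyshev's inequality, $\sigma\le\hat\sigma\le(1+o(1))\sigma$ with probability tending to one. The proofs of Theorems 3.1 and 3.2 then apply conditionally on $\hat\sigma$.

## 4. Special cases

We first consider information that is of unknown value or partly wrong. Below, "the oracle property" means the conclusion of Theorem 3.2, and $c>0$ is any fixed constant.

**COROLLARY 4.1.** *Suppose that (C1)–(C4) hold.*

*(a) For every $W$ and fixed $\gamma\in(0,1/8)$, $\mathrm{err}(\hat z,z)\le ne^{-(1/8-\gamma)\Delta^2}$ with probability tending to one. The oracle property holds if $\Delta\ge(1+c)\sqrt{8\log n}$.*

*(b) Suppose that, apart from $s$ unknown exceptional diseases, profiles from different clusters are at $\ell_1$ distance at least a fixed $c_0>0$. The oracle property holds if $s=0$, or if $s\ge1$ and*

$$\Delta\ge(1+c)\big(\sqrt{2\log n}+\sqrt{2\log s}\big).\tag{1}$$

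By (a), bad information costs nothing at the level of the optimal exponent. By (b), information that is wrong for $n^{o(1)}$ diseases halves the required separation. With no exceptions and a bounded number of comparable clusters, any $\Delta\to\infty$ suffices.

The constants in (1) cannot be reduced. Take two equal clusters and $1\le s\le n/10$. Move $s$ diseases from $\mathcal G_2$ to $\mathcal G_1$, and let $W$ be the comembership matrix of this wrong partition. One profile is then shared by $n/2$ members of $\mathcal G_1$ and $s$ members of $\mathcal G_2$. Thus Theorem 3.3(a) applies when $\Delta\le(1-c)(\sqrt{2\log n}+\sqrt{2\log s})$. For small $\eta$, all assignments in $\mathcal Z_\eta$ satisfy the profile hypothesis of (b). For randomly mismatched labels, the exponent of $\Omega(n,s,\Delta)$ already appears in Gu, Lyu and Wang (2024).

Next consider block model information. Let $K$ be fixed, $|\mathcal G_k|/n\to\omega_k>0$ and $\Delta_{kl}^2/\log n\to a_{kl}\in(0,\infty)$. Let $W^0$ be the adjacency matrix of a graph with independent edges of probabilities $B_{z_iz_j}\log n/n$, where $B$ is a fixed symmetric matrix with positive entries. With $\nu_{kh}=\omega_hB_{kh}$, put

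$$H_{kl}(\alpha)=\sum_h\big\{(1-\alpha)\nu_{kh}+\alpha\nu_{lh}-\nu_{kh}^{1-\alpha}\nu_{lh}^{\alpha}\big\},$$

$$J=\min_{k\ne l}\max_{0\le\alpha\le1}\big\{H_{kl}(\alpha)+\alpha(1-\alpha)a_{kl}/2\big\}.$$

**COROLLARY 4.2.** *Suppose that (C1), (C2) and (C4) hold. Let $W\in[0,1]^{n\times n}$ differ from $W^0$ in at most $s$ rows. The changes may depend on $W^0$ and $z$, but $(W^0,W)$ is independent of the errors. If $J>1$, and either $s=0$ or (1) holds, then the oracle property holds.*

For $s=0$, Gaussian errors and labels drawn independently from $\omega$, the information-theoretic threshold is $J=1$ (Dreveton, Fernandes and Figueiredo (2023), Theorem 1). Here it is attained without knowing that the block model holds. Under (1), it also survives arbitrary changes to $s$ rows.

## 5. Discussion

Under (C1)–(C4), the effect of an information matrix on exact recovery is described by the counts $N_k(\pi,\eta)$. Estimating cluster frequencies within strata lets the data determine how far to trust each part of the matrix, which a single mixing weight does not do.

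The results have limits. They concern a new estimator, and their conditions are not nested with those of Ma et al. (2024). Very small clusters are excluded, as are information computed from the same noisy curves and the high-dimensional regime of J. Chen and Yang (2026). Rows with total weight $o(\log n)$ have asymptotically zero profiles. Optimality is relative to $\mathcal Z_\eta$, so a method that knows a generative model for $W$ may exploit features that the profiles miss. The case $\Lambda=1$ is not settled. Finally, the analysis is asymptotic, and we have not studied finite-sample tuning.

## SUPPLEMENTARY MATERIAL: PROOFS

Inequalities that rely on (C1) or (C4) are asserted for all large $n$. Note that $K\le\kappa=o(\rho^2)$ and $\rho=o(\Delta)$.

### S1. Two elementary lemmas

By its definition, $\Omega$ is symmetric, nondecreasing and homogeneous of degree one in $(a,b)$. Also,

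$$\Omega(a,b,d)\le\sqrt{ab}\,e^{-d^2/8},\qquad \Omega(a,b,d')\le e^{|d^2-d'^2|/8}\,\Omega(a,b,d).$$

**LEMMA S1.** *For $a,b,d>0$,*

$$\Omega(a,b,d)=\max_{0\le y\le d}\min\big\{ae^{-y^2/2},\ be^{-(d-y)^2/2}\big\}.\tag{2}$$

*If $a,b\ge1$ and $g=d-\sqrt{2\log a}-\sqrt{2\log b}\ge0$, then $\Omega(a,b,d)\le e^{-g^2/8}$.*

*Proof.* The minimum in (2) is at most the geometric mean of its two terms with weights $1-\alpha$ and $\alpha$. This mean equals

$$a^{1-\alpha}b^\alpha\exp\{-\alpha(1-\alpha)d^2/2-(y-\alpha d)^2/2\}.$$

So the right side of (2) is at most $\Omega$.

The first term decreases in $y$ and the second increases. At the maximizing $y$, either the terms are equal, or $y=0$ and the first is smaller, or $y=d$ and the second is smaller. In each case $\alpha=y/d$ gives equality, the endpoints being allowed by continuity.

For the last claim, every $y$ satisfies $y\ge\sqrt{2\log a}+g/2$ or $d-y\ge\sqrt{2\log b}+g/2$. The corresponding term is at most $e^{-g^2/8}$. ∎

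**LEMMA S2.** *Let a random set $S$ contain the diseases independently, each with probability at most $\delta$. If $\zeta\ge e\delta$, then for each $i$,*

$$P\Big\{\sum_{j\in S}w_{ij}\ge\zeta(w_{i+}+\log n)\Big\}\le n^{-\zeta\log(\zeta/\delta)}.$$

*Proof.* Let $u=\log(\zeta/\delta)\ge1$. Since $e^{uw}-1\le we^u$ for $w\in[0,1]$, the moment generating function of the sum at $u$ is at most $e^{\zeta w_{i+}}$. Markov's inequality bounds the probability by $\exp\{\zeta w_{i+}-u\zeta(w_{i+}+\log n)\}\le n^{-u\zeta}$. ∎

### S2. Centers and strata

Write $Z_i=\mu_{z_i}+\xi_i$, where $\mu_k=U^\top\boldsymbol f_k/\sigma$. By (C2), $E e^{\langle u,\xi_i\rangle}\le e^{\|u\|^2/2}$. By (C1),

$$\|(I-UU^\top)\boldsymbol f_k\|=O(\sqrt T\,m^{-q})=o(\sigma\Delta).\tag{3}$$

Hence $\|\mu_k-\mu_l\|=(1+o(1))\Delta_{kl}$ uniformly in $k\ne l$.

Let $\mathcal A_v$ be the event that, in the run for $F_v$, we have $\hat K=K$ and, after indexing the centers suitably,

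$$\max_k\|\hat\mu_k-\mu_k\|\le2\rho,\qquad \max_{i\in F_v}\|\hat\pi_i-\pi_i\|_1\le\eta/2.\tag{4}$$

This event is determined by the folds and the curves outside $F_v$.

**LEMMA S3.** *Under (C1)–(C4), $P(\bigcap_v\mathcal A_v)\to1$ uniformly over $W$.*

*Proof.* Since $n/(\kappa V)\gg\log n$, Chernoff's bound shows that, with probability tending to one, all folds $F$ satisfy

$$|F|\le2n/V,\qquad |F\cap\mathcal G_k|\ge n/(2\kappa V)\ge p+\log n\quad\text{for all }k.$$

Condition on such folds. For $S=F$ or $S=F\cap\mathcal G_k$, let $E_S$ be the matrix with columns $\xi_i$, $i\in S$. For unit vectors $u$ and $u'$, the variable $u^\top E_Su'$ is sub-Gaussian with variance proxy one. Using $1/4$-nets of the two spheres gives

$$P\big(\|E_S\|_{\rm op}>8\sqrt{|S|}\big)\le9^{p+|S|}e^{-8|S|}\le n^{-3}.$$

There are at most $2n$ such sets. We may therefore assume $\|E_S\|_{\rm op}\le8\sqrt{|S|}$ for all of them.

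*Centers.* Fix a fold $F$, and let $\Pi$ be its projection in Step 1. The matrix of means in $F$ has rank at most $K\le\kappa$. Hence $I-\Pi$ applied to the data matrix has operator norm at most $\|E_F\|_{\rm op}$, and applied to the matrix of means it has norm at most $2\|E_F\|_{\rm op}$. It follows that

$$\|\mu_k-\Pi\mu_k\|\le2\|E_F\|_{\rm op}/\sqrt{|F\cap\mathcal G_k|}\le32\sqrt\kappa.$$

Since $\Pi$ has rank at most $\kappa$,

$$\sum_{i\in F\cap\mathcal G_k}\|\Pi\xi_i\|^2\le64\kappa|F\cap\mathcal G_k|.$$

So at least half of the projected points of $F\cap\mathcal G_k$ lie within $12\sqrt\kappa$ of $\Pi\mu_k$. These points are dense, because $24\sqrt\kappa\le\rho$.

Conversely, the ball of radius $\rho$ around any dense point contains at least $|F|/(8\kappa)$ projected points. For some $k$, it therefore contains those of a set $S\subset F\cap\mathcal G_k$ with $|S|\ge|F\cap\mathcal G_k|/(8\kappa)$. Their average lies in the ball, and its distance from $\Pi\mu_k$ is at most

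$$\|E_{F\cap\mathcal G_k}\|_{\rm op}/\sqrt{|S|}\le23\sqrt\kappa.$$

The dense point is thus within $\rho+55\sqrt\kappa\le2\rho$ of $\mu_k$. Dense points near the same $\mu_k$ are at most $4\rho$ apart, and those near different means are more than $4\rho$ apart. Step 1 therefore returns exactly one center per cluster, and the first part of (4) holds.

*Profiles.* Apply Lemma S2 to the random folds, with $\delta=1/V$ and $\zeta=\eta/8$. Each failure probability is eventually at most $n^{-3}$. So, with probability tending to one, every row $i$ puts weight at most $\eta(w_{i+}+\log n)/8$ on every fold.

Next condition only on the folds and on the curves in $F_{v+1}$, and suppose that the first part of (4) holds. The events $\{\tilde z_j\ne z_j\}$, $j\notin F_v\cup F_{v+1}$, are independent. For $j\in\mathcal G_k$, such an event requires

$$\langle\xi_j,e_{kl}\rangle\ge\hat\Delta_{kl}/2-2\rho\ge\Delta/3\quad\text{for some }l.$$

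Its probability is thus at most $Ke^{-\Delta^2/18}\to0$. By Lemma S2 and a union bound over $i$ and $v$, the weight of row $i$ on mislabeled diseases is also at most $\eta(w_{i+}+\log n)/8$, with probability tending to one.

The two omitted folds contribute at most $\eta/4$ to $\|\hat\pi_i-\pi_i\|_1$. The mislabeled diseases contribute at most another $\eta/4$. ∎

### S3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Put $R_0=R(\eta,\gamma/2)$. Fix $v$, condition on the folds and the curves outside $F_v$, and suppose that $\mathcal A_v$ holds. The centers and strata are now fixed, while the $\xi_i$, $i\in F_v$, keep their original distribution. Uniformly in $k\ne l$,

$$\hat\Delta_{kl}=(1+o(1))\Delta_{kl},\qquad \theta_{kl}=\exp\{-(1/2+o(1))\Delta_{kl}^2\}.\tag{5}$$

Fix a stratum, and let $M_k$ be its number of members from $\mathcal G_k$. Its estimated profiles have $\ell_1$ diameter at most $1/V\le\eta/2$. By (4), its true profiles lie in a ball of radius $\eta$. Therefore

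$$e^{\gamma\Delta_{kl}^2/2}\,\Omega(M_k,M_l,\Delta_{kl})\le R_0\quad\text{for all }k\ne l.\tag{6}$$

*(i) Core counts.* A member of $\mathcal G_k$ falls outside $\mathcal C_k$ only if $\langle\xi_i,e_{kl}\rangle>\rho$ for some $l$. This has probability at most $Ke^{-\rho^2/2}$.

For $l\ne k$, a member of $\mathcal G_l$ falls in $\mathcal C_k$ only if $\langle\xi_i,-e_{kl}\rangle\ge\hat\Delta_{kl}-5\rho$. Since $\rho=o(\hat\Delta_{kl})$, this has probability at most

$$\exp(-\hat\Delta_{kl}^2/2+5\rho\hat\Delta_{kl})\le\theta_{kl}e^{-\rho^2}.$$

By Markov's inequality, except with probability $2K^2e^{-\rho^2/2}+4K^3e^{-\rho^2}$,

$$M_k/2\le c_k\le M_k+\tfrac14\max_{l\ne k}\theta_{kl}M_l\quad\text{for all }k.\tag{7}$$

*(ii) Discarded labels.* Assume (7). Since $\theta_{kl}<1$, any two kept labels satisfy, in either order,

$$c_k>\theta_{kl}c_l.\tag{8}$$

Let $M^*$ be the largest $M_l$ among discarded labels, or zero if none is discarded. We claim that

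$$c_k\le\max(2M_k,M^*)\ \text{ for every kept }k,\qquad M^*\le R_0.\tag{9}$$

Suppose that $k$ is kept and $c_k>2M_k$. Then (7) gives an $l$ with $c_k<\theta_{kl}M_l/2\le\theta_{kl}c_l$. By (8), $l$ is discarded, so $c_k<M_l\le M^*$. This proves the first claim.

Now suppose that $M^*=M_l>0$, with $l$ discarded. Then $c_l>0$, so $c_l\le\theta_{kl}c_k$ for some kept $k$. By (7) and the first claim,

$$M_l\le2\theta_{kl}\max(2M_k,M_l).$$

Since $2\theta_{kl}<1$, this and (5) give

$$M_l\le4\theta_{kl}M_k\le e^{\gamma\Delta_{kl}^2/2}M_ke^{-\Delta_{kl}^2/2}.$$

Taking $y=\Delta_{kl}$ in (2) yields $\Omega(M_k,M_l,\Delta_{kl})\ge e^{-\gamma\Delta_{kl}^2/2}M_l$. By (6), $M^*\le R_0$, and (9) is proved. In particular, at most $KR_0$ members of the stratum have a discarded true label.

*(iii) Errors between kept labels.* Put $\bar M_l=\max(2M_l,R_0)$. Call an ordered pair $k\ne l$ *possible* if

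$$1\le M_k\le2\bar M_l/\theta_{kl}.\tag{10}$$

This property is nonrandom under our conditioning.

Suppose that (7) holds, that $k$ and $l$ are kept, and that a member $i$ of $\mathcal G_k$ receives label $l$. By (7)–(9), $c_k\ge M_k/2$ and $\theta_{kl}c_k<c_l\le\bar M_l$. So the pair is possible. Comparing the two scores in Step 3 and using (4) gives

$$\hat\Delta_{kl}\langle\xi_i,e_{kl}\rangle+2\rho\hat\Delta_{kl}-\hat\Delta_{kl}^2/2\ \ge\ \log\frac{M_k}{2\bar M_l}.\tag{11}$$

For each possible pair, let $L_{kl}$ count the members of $\mathcal G_k$ in the stratum that satisfy (11). Event (11) does not involve the core counts, so we can bound its probability without conditioning on (7). Chernoff's bound with parameter $\alpha\in(0,1)$ gives

$$EL_{kl}\le2e^{2\rho\hat\Delta_{kl}}\,\Omega(M_k,\bar M_l,\hat\Delta_{kl}).\tag{12}$$

If $\bar M_l=2M_l$, the right side is at most $e^{o(\Delta_{kl}^2)}\Omega(M_k,M_l,\Delta_{kl})$. By (6), this is at most $R_0$.

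If $\bar M_l=R_0$, put $u=2(\rho/\hat\Delta_{kl})^{1/2}\in(0,1)$, so that $\theta_{kl}=\exp\{(u-1/2)\hat\Delta_{kl}^2\}$. Take $\alpha=1-u$ in the definition of $\Omega$. By (10),

$$\Omega(M_k,R_0,\hat\Delta_{kl})\le2R_0\,\theta_{kl}^{-u}e^{-u(1-u)\hat\Delta_{kl}^2/2}=2R_0e^{-u^2\hat\Delta_{kl}^2/2}=2R_0e^{-2\rho\hat\Delta_{kl}}.$$

In both cases, (12) gives $EL_{kl}\le4R_0$. Thus $L_{kl}\le e^{\rho^2/2}R_0$ except with probability $4e^{-\rho^2/2}$.

*(iv) Summation.* Except with conditional probability $10K^3e^{-\rho^2/2}$, the stratum contains at most $2K^2e^{\rho^2/2}R_0$ errors. Strata are indexed by nonnegative integer vectors with sum at most $VK$. Over all folds, their number is therefore at most

$$A=V\binom{VK+K}{K}\le V\{e(V+1)\}^K.$$

Since $K\le\kappa$ and $V\to\infty$, we have $\log(AK^3)=o(\kappa V)=o(\rho^2)$. On $\bigcap_v\mathcal A_v$, Step 4 matches the centers correctly. Lemma S3 and a union bound now give, with probability tending to one,

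$$\mathrm{err}(\hat z,z)\le e^{\rho^2}R_0\le e^{\gamma\Delta^2/2}R(\eta,\gamma/2)\le R(\eta,\gamma).$$

None of the probability bounds depends on $W$. ∎

*Proof of Theorem 3.2.* Choose $\eta,c>0$ such that $\Lambda_n(\eta)\le1-c$ for all large $n$. By Lemma S1, every overlap in the definition of $R$ is at most $e^{-c^2\Delta_{kl}^2/8}$. Hence $R(\eta,c^2/16)<1$, and Theorem 3.1 gives $P(\hat{\mathcal G}=\mathcal G)\to1$. On this event, $\hat\beta$ and $\hat\beta^{or}$ solve the same strictly convex problem for every $\tau$.

Let $\bar\xi_k$ be the average of the $\xi_i$ over $\mathcal G_k$. On the same event, for $\tau=0$ and $i\in\mathcal G_k$,

$$\|X\hat\beta_i-\boldsymbol f_k\|\le\|(I-UU^\top)\boldsymbol f_k\|+\sigma\|\bar\xi_k\|.$$

A $1/2$-net of the sphere gives

$$P\big(\max_k|\mathcal G_k|^{1/2}\|\bar\xi_k\|>2u\big)\le K5^pe^{-u^2/2}.$$

Together with (3), this proves the rate. ∎

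### S4. Proof of Theorem 3.3

Fix $\pi$ and $k\ne l$ such that $N_k=N_k(\pi,\eta)$ and $N_l=N_l(\pi,\eta)$ are positive. They will be chosen below. Write $d=\Delta_{kl}$. By (C4), $d\to\infty$ and $\mathcal G_{\min}\to\infty$.

*A prior on $\mathcal Z_\eta$.* Let $\delta=(\eta/4)e^{-8/\eta}$. Select each of the $N_k+N_l$ diseases independently with probability $\delta$. By Lemma S2 with $\zeta=\eta/4$, with probability at least $1-1/n$, every row $i$ puts weight at most $\eta(w_{i+}+\log n)/4$ on the selected set.

A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman (1980)). So, with probability at least $1/4$, we select at least $\lfloor\delta N_k\rfloor$ and $\lfloor\delta N_l\rfloor$ diseases of the two types.

Take an outcome with both properties. Remove surplus diseases, and add one disease of a type if its integer part is zero. This gives a set $I$ with

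$$a=\max(1,\lfloor\delta N_k\rfloor)\ge\delta N_k/2,\qquad b=\max(1,\lfloor\delta N_l\rfloor)\ge\delta N_l/2$$

members of $\mathcal G_k$ and $\mathcal G_l$, respectively. For large $n$, the set $I$ contains at most a tenth of any cluster, and each row $i$ puts weight at most $\eta(w_{i+}+\log n)/2$ on $I$.

Obtain $z'$ by permuting the labels on $I$ uniformly at random. Every profile changes by at most $\eta$, and the original profiles in $I$ are within $2\eta$ of each other. Thus $z'\in\mathcal Z_\eta$. It suffices to prove both bounds on average over this prior.

*Removing the relabeling.* Given an estimator $\bar z$, rename one of its labels as $h$ if that label is carried by more than half of the reference cluster $\mathcal G_h$. Rename all other labels as zero, resolve conflicts arbitrarily, and call the result $\check z$.

If $\mathrm{err}(\bar z,z')\le\mathcal G_{\min}/10$, the optimal relabeling gives label $h$ to at least four fifths of $\mathcal G_h$, for each $h$. It then agrees with this renaming on the labels $1,\ldots,K$. Hence, in all cases,

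$$\mathrm{err}(\bar z,z')\ge\min\big(\#\{i:\check z_i\ne z_i'\},\ \mathcal G_{\min}/10\big).\tag{13}$$

For $i\in I$, put

$$y_i=\frac{\langle Y_i-\boldsymbol f_k,\boldsymbol f_l-\boldsymbol f_k\rangle}{\sigma\|\boldsymbol f_l-\boldsymbol f_k\|}.$$

Given $z'$, these variables are independent, with law $N(0,1)$ for label $k$ and $N(d,1)$ for label $l$. Given all the curves, the posterior probability that a set $S\subset I$ of size $b$ carries label $l$ is proportional to

$$\exp\Big(d\sum_{i\in S}y_i\Big).\tag{14}$$

*Part (a).* Since $\Lambda>1$, there are $c>0$ and a subsequence along which we can choose $\pi,k,l$ with

$$\sqrt{2\log N_k}+\sqrt{2\log N_l}\ge(1+c)d.$$

By (14), the probability of recovering $z'$ is maximized by giving label $l$ to the $b$ largest $y_i$. The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+O_p(1)$, uniformly in $N\ge1$. As $\delta$ is constant,

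$$\max_{i\in I:\,z_i'=k}y_i-\min_{i\in I:\,z_i'=l}y_i\ \ge\ cd-O_p(1).$$

This is positive with probability tending to one, and the optimal rule then fails. By (13), part (a) follows.

*Part (b).* Choose $\pi,k,l$ attaining $R(\eta,-\gamma)$, and write $\Omega=\Omega(N_k,N_l,d)$. By assumption, $\Omega\ge e^{\gamma d^2}$. Let $y_0$ attain the maximum in (2), and consider the window $[y_0,y_0+1/d]$.

On this window, the two normal densities are at least constant multiples of $e^{-y_0^2/2}$ and $e^{-(d-y_0)^2/2}$. The numbers of diseases of each label with $y_i$ in the window are therefore binomial with means at least $2c_1\Omega/d$, where $c_1>0$ depends only on $\eta$. With probability tending to one, both numbers are at least

$$g=\lfloor c_1\Omega/d\rfloor\to\infty.$$

On this event, choose uniformly at random $g$ disjoint pairs in the window, each containing one disease of each label. Reveal the unordered pairs and the labels of all unpaired diseases.

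Swapping the labels within a pair leaves the two window counts unchanged. It therefore leaves unchanged the probability of choosing these pairs. By (14), given the curves and everything revealed, the orientations of the pairs are independent, each with odds between $1/e$ and $e$.

For any value of $\check z$, the pairs thus contain errors independently, each with probability at least $1/(1+e)>1/4$. So $\check z$ makes at least $g/5$ errors with probability tending to one. For large $n$,

$$g/5\ge e^{-\gamma d^2}\Omega=R(\eta,-\gamma).$$

Also, since $n/\mathcal G_{\min}=o(\Delta^2)$,

$$\mathcal G_{\min}/10\ge ne^{-\gamma\Delta^2}\ge R(\eta,-\gamma).$$

Inequality (13) completes the proof. ∎

### S5. Proofs of the corollaries

*Proof of Corollary 4.1.* All counts are at most $n$. Hence $R(\eta,\gamma)\le ne^{-(1/8-\gamma)\Delta^2}$ and $\Lambda_n(\eta)\le\sqrt{8\log n}/\Delta$, which proves (a).

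For (b), take $\eta<c_0/2$. A ball of radius $\eta$ contains nonexceptional profiles from at most one cluster, so $\min(N_k,N_l)\le s$ for $k\ne l$. Thus $\Lambda=0$ if $s=0$, and $\Lambda\le1/(1+c)$ under (1). ∎

*Proof of Corollary 4.2.* Let $\pi_i^0$ and $N_k^0$ be the profiles and counts for $W^0$, and put $D_{ih}=\sum_{j\in\mathcal G_h}w_{ij}^0$. Constants $C$ below do not depend on $\eta$.

By Chernoff's bound, all degrees in $W^0$ are at most $C\log n$ with probability tending to one. Then $1-\|\pi_i^0\|_1$ is bounded away from zero. Since $D_i=\pi_i^0\log n/(1-\|\pi_i^0\|_1)$,

$$\|D_i-D_j\|_1\le C\|\pi_i^0-\pi_j^0\|_1\log n.\tag{15}$$

Fix $k\ne l$, and let $\alpha$ attain the maximum for this pair in the definition of $J$. Define

$$\ell_i=\sum_h\Big\{D_{ih}\log\frac{\nu_{lh}}{\nu_{kh}}-(\nu_{lh}-\nu_{kh})\log n\Big\},$$

$$S_k=\sum_{i\in\mathcal G_k}e^{\alpha\ell_i},\qquad S_l=\sum_{i\in\mathcal G_l}e^{-(1-\alpha)\ell_i}.$$

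A Bernoulli variable with mean $x$ has moment generating function at most $\exp\{x(e^u-1)\}$. Hence $ES_k$ and $ES_l$ are both at most $n^{1-H_{kl}(\alpha)+o(1)}$. By Markov's inequality, $S_k$ and $S_l$ satisfy a bound of the same form with probability tending to one.

By (15), the values $\ell_i$ for profiles in any ball of radius $\eta$ lie in some interval $[\ell_*,\ell_*+C\eta\log n]$. For that ball,

$$N_k^0\le e^{-\alpha\ell_*}S_k,\qquad N_l^0\le e^{(1-\alpha)\ell_*}n^{C\eta}S_l.$$

The terms in $\ell_*$ cancel in $(N_k^0)^{1-\alpha}(N_l^0)^\alpha$. So, simultaneously over all balls and pairs,

$$\Omega(N_k^0,N_l^0,\Delta_{kl})\le n^{1-J+C\eta+o(1)}.$$

Changing $s$ rows changes at most $s$ profiles, so $N_k\le N_k^0+s\le2\max(N_k^0,s)$. By monotonicity, symmetry and homogeneity of $\Omega$,

$$\Omega(N_k,N_l,\Delta_{kl})\le2\max\big\{\Omega(N_k^0,N_l^0,\Delta_{kl}),\ \Omega(n,s,\Delta_{kl})\big\}.$$

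For small $\eta$, the first term is at most a fixed negative power of $n$. The second is zero if $s=0$, and is at most a fixed negative power of $n$ under (1), by Lemma S1. Since $\Delta_{kl}^2=O(\log n)$, we have $R(\eta,\gamma)<1$ for small $\gamma$, with probability tending to one.

Theorem 3.1, applied conditionally on $W$, gives $P(\hat{\mathcal G}=\mathcal G)\to1$. The remaining conclusions follow as in the proof of Theorem 3.2. ∎
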